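# Sharp Cost Inflation Laws for Mixed Behavior Policies in Safe Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints Penalized Q-learning (CPQ) accepts a state–action pair when its cost critic is at most a limit $l$, and it is intended for data collected by several policies. We ask whether the empirical behavior policy of a dataset passes this test when every policy that collected the data does. It need not, and we determine the worst case, with sharp constants, as the effective horizon $H=1/(1-\gamma)$ grows. The test can reject a pair in almost every episode until the limit is raised to $\frac12\sqrt{\pi H}\,l$, and this threshold is exact. The worst-case variance of the cloned policy's episode cost is $(1+o(1))\sqrt{\pi H}\,l^2$, although the variance in the data is at most $2l^2$. We also find an explicit curve for the largest fraction of transitions rejected at a given limit. The upper bounds hold for general state spaces and history-dependent data, and equal mixtures of two stationary policies attain them.

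## 1 Introduction

Safe offline reinforcement learning (RL) learns a controller from logs when new trials would be dangerous. These logs usually come from several operators or controllers. Xu, Zhan and Zhu (2022) designed CPQ for such mixed data. They summarize a dataset by its empirical behavior policy $\pi_\beta$, and they back up reward only through pairs that pass the test $Q_c(s,a)\le l$.

Their experiments mix a safe policy with an unsafe one. Consider the apparently easier case in which every contributing policy is safe, in the strong sense that it passes the test at every pair it uses. *Does $\pi_\beta$ then pass the test, and if not, by how much can it fail?*

The policy $\pi_\beta$ is what behavior cloning returns. It is also the center of the divergence constraints used in offline RL. It takes no out-of-distribution action, and from the initial distribution it has the same expected cost as the data. However, it forgets which policy it was following, so it can join the expensive parts of different trajectories.

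We determine how much damage this can do. Suppose the critic of $\pi_\beta$ is tested against a relaxed limit $tl$.

- **Episodes.** Almost every episode can contain a rejected pair when $t/\sqrt H$ is below $\sqrt\pi/2$, but not when it is above (Theorem 1).
- **Realized cost.** The largest variance of the episode cost of $\pi_\beta$ is $(1+o(1))\sqrt{\pi H}\,l^2$ (Theorem 2).
- **Transitions.** For $1\ll t\ll H$, the largest rejected fraction is $H^{-1/2}g\big((1+o(1))t/\sqrt H\big)$, with $g$ explicit. It behaves like $1/t$ below the scale $\sqrt H$ and has a Gaussian tail above it (Theorem 3).
- **Dataset average.** The largest average of the critic over the data is $(\frac12+o(1))\,l\ln H$ (Theorem 4).

The critic here is exact, so more data does not remove these effects. All the upper bounds follow from one inequality about its level sets.

## 2 Related Work

### 2.1 Safe Reinforcement Learning

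A constrained Markov decision process (CMDP) bounds the expected cost from the initial distribution (Altman 1999). Haviv (1996) discussed the conflict between this constraint and constraints on continuations. Gan and Mandal (2026) constrain the continuation after every history, and show that stationary policies can then be suboptimal and are NP-hard to optimize. Our assumption on the data is a state–action version of their constraint. Lee, Sedwards and Czarnecki (2021) show that thresholding a policy's own cost critic can make learning oscillate.

The BC-Safe baseline of Xu et al. clones a single safe policy. In the benchmark of Liu et al. (2023), it clones safe trajectories pooled from many policies. Haroon and Fleming (2026) measure how the cost of a clone depends on the unsafe trajectories left after curation. Our examples contain no unsafe trajectory.

### 2.2 Offline Reinforcement Learning

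The fact that a memoryless policy can reproduce the state–action frequencies of a general policy goes back to Derman and Strauch (1966). Laroche, Tachet des Combes and Buckman (2022) prove the occupancy version on general spaces and apply it to offline RL. Ghugare et al. (2024) show by example that this equivalence fails after conditioning on an intermediate state, and relate the failure to stitching. Cheikhi and Russo (2023) study the statistical benefit of recombining trajectories from one Markov process.

To our knowledge, the best bound on our question that follows directly from this literature is the $1/t$ bound of Section 3.2.

## 3 Preliminary

### 3.1 Background

Consider a CMDP with Borel state and action spaces, transition kernel $P$, bounded cost $c\ge0$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We rescale costs so that **$l=1$**.

A *data process* is a trajectory $(s_k,a_k)_{k\ge0}$ generated by an arbitrary, possibly history-dependent, policy. Write $c_k=c(s_k,a_k)$. Expectations without a subscript refer to this process.

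**Definition 1 (Safe data).** The data process is *safe* if, almost surely for every $k$,
$$\mathbb E\Big[\sum_{i\ge k}\gamma^{i-k}c_i\ \Big|\ s_0,a_0,\dots,s_k,a_k\Big]\le1 .$$

This covers every mixture of stationary policies $\pi_i$ with $Q_c^{\pi_i}\le1$ on the pairs they use, even if their initial distributions differ. It also covers data in which every trajectory has total cost at most $1$. Safety implies $c_k\le1$ almost surely.

Let $\mu=(1-\gamma)\sum_k\gamma^k\,\mathrm{Law}(s_k,a_k)$. The *behavior policy* $\pi_\beta(\cdot|s)$ is the conditional law of $a$ given $s$ under $\mu$. We write $Q$ and $V$ for its cost value functions.

An *episode* is a trajectory stopped independently with probability $1-\gamma$ after each step. Thus $\mu$ is the distribution of transitions in an infinite dataset of episodes, and on finite spaces $\pi_\beta$ is the limit of the count-based policy of Xu et al.

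A pair is *rejected at limit $t$* if $Q(s,a)>t$. Let $\tau$ be the first step at which the data process uses such a pair. The fractions of rejected transitions and of affected episodes are
$$F(t)=\mu\{Q>t\},\qquad p(t)=\mathbb E\,\gamma^\tau .$$
Let $F^*_H(t)$ and $p^*_H(t)$ be their suprema over all CMDPs with effective horizon $H$ and all safe data processes.

### 3.2 A Naïve Approach

We use one external RL result, *occupancy equivalence*: started from the law of $s_0$, the policy $\pi_\beta$ also has discounted occupancy $\mu$ (Laroche et al. 2022).

In particular, $\pi_\beta$ has expected cost at most $1$. Stopping it at its first rejected pair, at time $\tau'$, gives
$$1\ge t\,\mathbb E_{\pi_\beta}\gamma^{\tau'}\ge tF(t).$$
This argument uses safety only at the start. It does not reveal the scale $\sqrt H$. It also does not control $p(t)$, because the data and the clone can have very different hitting probabilities.

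## 4 Level Sets of the Cost Critic

The key idea is to follow the clone's value $v_k=V(s_k)$ along the *data* process. Safe data pays at most one unit in expectation per entry into a set. A large value therefore requires repeated crossings of the levels below it, and crossings take time. We make this precise in three steps.

**Step 1: A cut identity.** For a measurable set of states $A$, put $I_k=\mathbf 1(s_k\in A)$, $I_{-1}=0$ and $\Delta_k=I_k-I_{k-1}$. The definition of $\pi_\beta$ gives $\mathbb E_\mu[\mathbf 1_A(s)(Q-V)]=0$, that is,
$$\mathbb E\sum_k\gamma^kI_k(c_k+\gamma v_{k+1}-v_k)=0 .$$
Summation by parts yields
$$\mathbb E\sum_k\gamma^kI_kc_k=\mathbb E\sum_k\gamma^k\Delta_kv_k,\qquad \mu(A)=\mathbb E\sum_k\gamma^k\Delta_k. \tag{1}$$

Take $A=\{V>b\}$ with $b\ge0$, and define
$$G(b)=\mu\{V>b\},\qquad T(b)=\mathbb E\sum_k\gamma^kI_kc_k,\qquad U(b)=\mathbb E\sum_k\gamma^k(\Delta_k)_+ .$$
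These are the mass above $b$, the cost paid above $b$, and the discounted number of upcrossings of $b$. Both $G$ and $T$ are nonincreasing. For $b<0$ we set $G(b)=1$.

Since $\Delta_k(v_k-b)\ge0$, Equation (1) gives
$$T(b)-bG(b)=\mathbb E\sum_k\gamma^k|\Delta_k|\,|v_k-b|. \tag{2}$$
Moreover $I_i\le\sum_{k\le i}(\Delta_k)_+$. Applying Definition 1 at time $0$ and at each upcrossing, we obtain
$$bG(b)\le T(b)\le\min\{1,U(b)\}. \tag{3}$$

**Step 2: Charging crossings to time.**

**Lemma 1.** *For $\sigma>0$ and $0\le b_1<b_2$,*
$$\int_{b_1}^{b_2}\big[(b-\sigma)G(b)+2\sigma U(b)-T(b)\big]\,db\le\frac{\sigma^2H}{2}\big[G(b_1-\sigma)-G(b_2+\sigma)\big].$$

*Proof.* We have $\mathbb E\sum_k\gamma^k|\Delta_k|=2U-G$. By (2), the integrand therefore equals
$$\mathbb E\sum_k\gamma^k|\Delta_k|\,(\sigma-|v_k-b|).$$
Set $v_{-1}=0$. The levels crossed at step $k$ lie between $v_{k-1}$ and $v_k$, hence on one side of $v_k$. Before discounting, they contribute at most $\int_0^\sigma(\sigma-u)\,du=\sigma^2/2$ to the integral. The contribution can be positive only if $b_1-\sigma<v_k<b_2+\sigma$. Summing with weights $\gamma^k$ proves the claim. ∎

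Take $\sigma=\frac12$ and $[b_1,b_2]=[b+\frac12,\,b+L-\frac12]$. Since $U\ge T$, we get
$$G(b)\ge\Big(1+\frac{8(L-1)b}{H}\Big)G(b+L)\qquad(b\ge0,\ L>1). \tag{4}$$

**Step 3: From states to pairs.**

**Lemma 2.** *Let $b\ge0$, $\delta>0$ and $t=b+1+\delta$. Then*
$$F(t)\le(1+\tfrac1\delta)G(b),\qquad p(t)\le U(b)+\tfrac1\delta,\qquad H\,\mathbb E_\mu[c\,\mathbf 1(Q>t)]\le(1+\tfrac1\delta)T(b).$$

*Proof.* Let $B=\{(s,a):Q(s,a)>t,\ V(s)\le b\}$. Since $c\le1$, almost every pair in $B$ satisfies
$$\delta\le\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}(V(s')-b)_+ .$$
By (2),
$$\delta H\mu(B)\le\mathbb E\sum_k\gamma^{k+1}(1-I_k)(v_{k+1}-b)_+\le T(b).$$

A rejected pair either lies in $B$ or has $V(s)>b$. The first and third claims now follow from $T\le HG$ and $c\le1$. For the second, either the pair at time $\tau$ lies in $B$, or an upcrossing of $b$ has occurred by then. Hence $p(t)\le U(b)+H\mu(B)$, and $T\le1$ finishes the proof. ∎

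**Connections to martingale methods.** Equation (2) is a discounted form of the discrete Tanaka formula, and counting upcrossings goes back to Doob. Crossings are also central to Sonin's work on nonhomogeneous Markov chains (Sonin 2008). Gaussian bounds on a square-root time scale are familiar from forward–backward martingale arguments (Lyons and Zheng 1988). In our setting, Bellman residuals need not be martingale differences along the data. They vanish only after averaging over all visits to a state, and Lemma 1 needs nothing more.

**Practical considerations.** Datasets often count complete trajectories without discounting. Suppose that safe stationary policies $\pi_i$, with weights $\omega_i$, start from a law $\eta$ and reach a cost-free terminal state after $\ell$ steps on average. Their visit measures on nonterminal states satisfy
$$m_i=\eta+m_iP^{\pi_i}=\big[(1-\gamma)m_i+\gamma\eta\big]+\gamma m_iP^{\pi_i}.$$
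Draw the policy and the initial state in proportion to $\omega_i[(1-\gamma)m_i+\gamma\eta]$. This is a safe data process whose $\pi_\beta$ is the count-based clone. Each upper bound on $F$ below therefore applies to the raw transitions after multiplication by $1+\gamma H/\ell$.

## 5 Analysis

We first define the limiting curve and the extremal examples. We then take the scaling limit of Lemma 1 and prove the four theorems. All asymptotics are as $H\to\infty$.

**Notation.** Let
$$\phi(y)=\int_0^\infty e^{-yu-u^2}\,du .$$
This rescaled Mills ratio is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. It satisfies $\phi(0)=\sqrt\pi/2$ and $\phi'=-(1-y\phi)/2$. For $y>0$, the product $y\phi(y)=\int_0^\infty e^{-u-u^2/y^2}du$ increases from $0$ to $1$, and $1-y\phi(y)\le2/y^2$.

Let $y_*\approx0.866$ solve $y\phi(y)=\frac12$, and put $x_*=\phi(y_*)\approx0.578$. Define
$$g(x)=\begin{cases}\phi^{-1}(x),&0<x\le x_*,\\ y_*\,e^{-4(x^2-x_*^2)},&x\ge x_*.\end{cases}$$
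The function $xg(x)$ decreases from $1$ to $0$. Consequently, a factor $1+o(1)$ in front of $g$ can be absorbed into its argument.

For $u\le1$, define the nondecreasing functions
$$\Psi_0(u)=\sup_{\sigma>0}\frac{2(u-1+2\sigma)}{\sigma^2}=\frac2{1-u},$$
$$\Psi_1(u)=\sup_{0<\sigma\le1/2}\frac{2(u-1+2\sigma)}{\sigma^2}=\begin{cases}8u,&u\le\frac12,\\ \frac2{1-u},&u\ge\frac12,\end{cases}$$
both infinite at $u=1$. By the facts above, each of the pairs $(\Psi,h)=(\Psi_0,\phi^{-1})$ and $(\Psi,h)=(\Psi_1,g)$ satisfies
$$-h'(x)=\Psi(xh(x)),\qquad \lim_{x\downarrow0}\Big(\frac1x-h(x)\Big)=0. \tag{5}$$

**Definition 2 (Ladder).** The CMDP has a start state, an absorbing exit, and a left and a right state on each of finitely many rungs. Rung labels increase by $1$ from top to bottom. From the start, the agent enters the top rung on a side of its choice. It can then move down, move up, or cross to the other side of its rung. Moving up from the top leads to the exit. Crossing costs $1$, and everything else is free.

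Fix probabilities $q_j$, with $q_j=0$ at the bottom. Policy $\pi_1$ enters on the left. On the left of rung $j$, it moves down with probability $q_j$ and otherwise crosses. On the right, it moves up. Policy $\pi_2$ is its mirror image. The data is their equal mixture.

Every trajectory crosses exactly once, so the data is safe. By symmetry, $V$ has a common value $V_j$ on rung $j$. For the top rung, $V_{j-1}$ means $0$.

Let $A_j$ consist of rung $j$ and the rungs below it. Let $e_j$ be the discounted probability of entering $A_j$. Let $\rho_j$ be the expectation of $\gamma^{\text{time spent in }A_j}$, given entry.

**Lemma 3.** *On a ladder, $e_j=\gamma$ at the top, and*
$$e_{j+1}=\gamma q_je_j,\qquad \rho_j=\gamma^2(1-q_j+q_j\rho_{j+1}),$$
$$\mu(A_j)=e_j(1-\rho_j),\qquad V_j\ge\rho_j(1+V_{j-1}).$$
*Consider the deterministic ladder with rungs $1,\dots,n$ and $q_j=1$ for $j<n$. Its bottom crossing has*
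$$Q=\sum_{k=0}^n\gamma^{k^2}. \tag{6}$$

*Proof.* The first two identities follow by conditioning on the move at rung $j$.

A trajectory enters $A_j$ at most once, at rung $j$, and then leaves it upward. So (1) gives $\mu(A_j)=e_j(1-\rho_j)$. It also shows that the discounted cost paid in $A_j$ is $e_jV_j-e_j\rho_jV_{j-1}$. Every entering trajectory pays before it leaves, so this cost is at least $e_j\rho_j$. This proves the inequality.

On the deterministic ladder, $e_j=\gamma^j$, $\rho_j=\gamma^{2(n-j+1)}$, and the cost paid is $\gamma^n$. Thus $V_j=\gamma^{n-j}+\gamma^{2(n-j+1)}V_{j-1}$, which gives $V_n=\sum_{k=1}^n\gamma^{k^2-1}$. Finally, $Q=1+\gamma V_n$. ∎

For example, with $\gamma=0.99$ and twenty rungs, (6) is about $9.3$, although no trajectory in the data pays more than $1$.

**Lemma 4.** *For any sequence of safe data processes with $H\to\infty$:*

*(a) $\limsup\sqrt H\,G(x\sqrt H)\le g(x)$ for every $x>0$.*

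*(b) $\limsup H^{-1/2}\int_0^\infty T(b)\,db\le\sqrt\pi/2$.*

*(c) If $U(b)\ge1-o(1)$ uniformly for $0\le b\le X\sqrt H$, then $X\le\sqrt\pi/2$.*

*Proof.* It suffices to argue along a further subsequence of an arbitrary subsequence. By (3) and Helly's selection theorem, we may assume that
$$\sqrt H\,G(x\sqrt H)\to f(x),\qquad T(x\sqrt H)\to\kappa(x)$$
for all $x>0$. Both limits are nonincreasing, with $0\le f\le1/x$ and $0\le\kappa\le1$.

In Lemma 1, use $U\ge T$, substitute $b=x\sqrt H$, and divide by $\sqrt H$. For continuity points $x_1<x_2$ of $f$, bounded convergence gives
$$\int_{x_1}^{x_2}\big[xf+(2\sigma-1)\kappa\big]dx\le\frac{\sigma^2}2\big[f(x_1)-f(x_2)\big].$$
Hence, for almost every $x$ and all $\sigma>0$,
$$-\tfrac{\sigma^2}{2}f'(x)\ge xf(x)+(2\sigma-1)\kappa(x). \tag{7}$$

We need a comparison principle. Let $w$ be Lipschitz and nondecreasing on an interval $(0,X)$, with $0<w(x)\le x$. Let $(\Psi,h)$ be either pair in (5). With the convention $0\cdot\infty=0$, we claim that
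$$-f'\ge w'\,\Psi(wf)\ \text{ a.e. on }(0,X)\quad\Longrightarrow\quad f\le h\circ w\ \text{ on }(0,X). \tag{8}$$

Put $d=f-h\circ w$ and suppose that $d(x_1)>0$. Let $(x_0,x_1]$ be the longest interval of this form on which $d>0$. It is nonempty because $f$ is nonincreasing and $h\circ w$ is continuous. On this interval, monotonicity of $\Psi$ gives $-f'\ge-(h\circ w)'$ almost everywhere. Since $f(x)-f(x_1)\ge\int_x^{x_1}(-f')$, we have $d\ge d(x_1)$ throughout it.

If $x_0>0$, monotonicity of $f$ and continuity of $h\circ w$ extend the interval further left, a contradiction. If $x_0=0$, we contradict $d\le1/w-h(w)\to0$. This proves (8).

For (a), restrict (7) to $\sigma\le\frac12$ and use $\kappa\le1$. This gives $-f'\ge\Psi_1(xf)$. Applying (8) with $w(x)=x$ gives $f\le g$.

For (b), put $w(x)=\int_0^x\kappa$. Either $w\equiv0$, or $w>0$ on $(0,\infty)$. In the second case, $xf\ge\kappa wf$, so (7) gives $-f'\ge\kappa\Psi_0(wf)$. Then (8) gives $0\le f\le\phi^{-1}(w)$. In both cases $w\le\phi(0)=\sqrt\pi/2$.

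To control the tail of the integral, use Lemma 1 with $\sigma=1$ together with (3):
$$\int_{X\sqrt H}^\infty T(b)\,db\le\frac H2\,G(X\sqrt H-1)\le\frac{H}{2(X\sqrt H-1)}.$$
Divide by $\sqrt H$, let $H\to\infty$, and then let $X\to\infty$. This proves (b).

For (c), the hypothesis gives $2\sigma U-T\ge2\sigma-1-o(1)$ for $b\le X\sqrt H$. So (7) holds on $(0,X)$ with $1$ in place of $\kappa$, and $-f'\ge\Psi_0(xf)$ there. By (8), $0\le f\le\phi^{-1}$ on $(0,X)$. Hence $X\le\phi(0)$. ∎

We now locate the limit up to which the test can affect almost every episode.

**Theorem 1.** *Fix $x>0$. If $x<\sqrt\pi/2$, then $p_H^*(x\sqrt H)\to1$, and mixtures of two deterministic policies attain this. If $x>\sqrt\pi/2$, then $\limsup p_H^*(x\sqrt H)<1$.*

*Proof.* Take the deterministic ladder with $n=\lceil H^{3/4}\rceil$. Its trajectories cross at time $n$, and $\gamma^n\to1$. By (6), this crossing has $Q=(1+o(1))\frac12\sqrt{\pi H}$. This proves the first claim.

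Conversely, suppose that $p(x\sqrt H)\to1$ along some sequence. For each $X<x$, Lemma 2 gives $U(b)\ge1-o(1)$ uniformly for $b\le X\sqrt H$. Lemma 4(c) gives $X\le\sqrt\pi/2$, and hence $x\le\sqrt\pi/2$. ∎

This has a direct consequence for CPQ's Constraints Penalized Bellman operator. At $\pi_\beta$ and limit $t$, the operator is
$$\mathcal T_P^{\pi_\beta}Q_r(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P,\,a'\sim\pi_\beta}\big[\mathbf 1(Q(s',a')\le t)\,Q_r(s',a')\big].$$
On the ladder just used, give reward $1$ to the bottom crossing and no reward elsewhere. Both behavior policies earn $1-o(1)$, and so does $\pi_\beta$. Yet for $t=x\sqrt H$ with $x<\sqrt\pi/2$ and $H$ large, no rewarded pair is backed up. The operator's fixed point is therefore $0$ at the start.

Next we consider the cost that the clone actually pays.

**Theorem 2.** *Let $Z$ be the total cost of an episode. Every safe data process has $\mathbb EZ^2\le2$, whereas*
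$$\sup\operatorname{Var}_{\pi_\beta}(Z)=(1+o(1))\sqrt{\pi H},$$
*where the supremum is over safe data with effective horizon $H$. Mixtures of two deterministic policies, each with $Z\le1$ surely, attain it asymptotically.*

*Proof.* For any trajectory law, expanding the square gives
$$\mathbb EZ^2=\mathbb E\sum_k\gamma^kc_k\Big(2\sum_{i\ge k}\gamma^{i-k}c_i-c_k\Big).$$
For safe data this is at most $2$. For $\pi_\beta$, occupancy equivalence turns it into $H\,\mathbb E_\mu[c(2Q-c)]$.

Integrate the third bound of Lemma 2 over $t$, and use $H\mathbb E_\mu c\le1$ for $t\le1+\delta$. This gives
$$H\,\mathbb E_\mu[cQ]\le1+\delta+(1+\tfrac1\delta)\int_0^\infty T(b)\,db .$$
With $\delta=H^{1/4}$, Lemma 4(b) proves the upper bound.

On the ladder from Theorem 1, the clone has mean cost $\gamma^n$. By (6), its second moment is
$$\gamma^n\Big(2\sum_{k=0}^n\gamma^{k^2}-1\Big)=(1+o(1))\sqrt{\pi H}.\qquad∎$$

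The next theorem describes the tail of the critic over the dataset.

**Theorem 3.** *If $t\to\infty$ and $t/H\to0$, then*
$$F_H^*(t)=\frac1{\sqrt H}\;g\Big((1+o(1))\frac{t}{\sqrt H}\Big).$$
*Equal mixtures of two stationary policies attain this. In particular, $F_H^*(t)\sim1/t$ when $t\ll\sqrt H$, and $F^*_H(t)=H^{-1/2}e^{-(4+o(1))t^2/H}$ when $t\gg\sqrt H$.*

*Proof.* **Upper bound.** By Lemma 2 with $\delta=\sqrt t$, it suffices to prove the bound for $G$. Passing to a subsequence, assume that $x=t/\sqrt H$ converges in $[0,\infty]$.

If the limit is $0$, use $G(t)\le1/t$ and $xg(x)\to1$. If it is positive and finite, use Lemma 4(a), monotonicity of $G$, and continuity of $g$.

If the limit is infinite, put $L=\sqrt{H/t}$. Then $L\to\infty$, $Lt/H\to0$ and $L=o(t)$. Apply (4) at $b=\sqrt H,\sqrt H+L,\dots$ as long as $b+L\le t$. Since $G(\sqrt H)\le H^{-1/2}$,
$$\sqrt H\,G(t)\le\prod_b\Big(1+\frac{8(L-1)b}H\Big)^{-1}=e^{-(4+o(1))x^2}.$$

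**Lower bound.** Put
$$n=\frac1{1-\gamma^2}\sim\frac H2,\qquad m=\Big\lceil \frac H{\min\{\sqrt t,\ln H\}}\Big\rceil .$$
Then $m=o(H)$, $m/\sqrt H\to\infty$ and $mt/H\to\infty$.

Label the rungs $n,n-1,\dots$ from the bottom. The labels need not be integers. Let $j_0$ be a label nearest to $2x_*\sqrt H$, and let the top label be $j_0-m$. Set
$$q_j=1\quad(j<j_0),\qquad q_j=\gamma^{-2}\Big(1+\frac1j\Big)\Big(1-\frac jn\Big)\quad(j_0\le j\le n).$$
The second expression is at most $1$ exactly when $j^2\ge n$, which holds for large $H$. Also $q_n=0$. Backward induction in Lemma 3 gives
$$\rho_j=1-\frac1j\quad(j\ge j_0),\qquad \rho_j=\gamma^{2(j_0-j)}\rho_{j_0}\quad(j\le j_0).$$

First consider $j_0-m/2\le j\le j_0$. Write $\rho_j=e^{-y_j/\sqrt H}$ and put $x_j=\phi(y_j)$. As $j$ decreases, $y_j$ runs from $y_*+o(1)$ to $(1+o(1))m/\sqrt H$ in steps of size $o(1)$. Since $\gamma^{m+1}\le e_j\le1$ and $y_j=o(\sqrt H)$, we have, uniformly in this range,
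$$\mu(A_j)=(1+o(1))\frac{y_j}{\sqrt H}=(1+o(1))\frac{g(x_j)}{\sqrt H}.$$

Put $M=m/(2\sqrt H)\to\infty$ and $\lambda=H\ln(1/\gamma)$, so that $1\le\lambda\to1$. Unrolling the inequality in Lemma 3 gives
$$\begin{aligned}V_j&\ge\sum_{1\le k\le m/2+1}\rho_j^k\gamma^{k(k-1)}\ \ge\ \sqrt H\int_0^Me^{-y_ju-\lambda u^2}du-1\\&\ge\sqrt H\,(1-e^{-M^2})\,\lambda^{-1/2}\phi(y_j)-1 .\end{aligned}$$
Because $\sqrt H\phi(y_j)\to\infty$, this is $(1-o(1))x_j\sqrt H$, again uniformly.

Now consider $j>j_0$, and put $x_j=j/(2\sqrt H)$. Lemma 3 gives
$$j\Big(V_j-\frac{j-1}2\Big)\ge(j-1)\Big(V_{j-1}-\frac{j-2}2\Big).$$
We have just shown that $V_{j_0}\ge(1-o(1))j_0/2$. Hence $V_j\ge(1-o(1))x_j\sqrt H$ uniformly for $j>j_0$ as well.

For $j_0\le j<n$, Lemma 3 also gives $\mu(A_{j+1})/\mu(A_j)=(1-j/n)/\gamma$. Therefore, for $j_0<j=o(H)$,
$$\mu(A_j)\ge\mu(A_{j_0})\,e^{-(1+o(1))(j^2-j_0^2)/H}=\frac{g((1+o(1))x_j)}{\sqrt H}.$$

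The numbers $x_j$ increase within each of the two ranges. Consecutive ones have ratio $1+o(1)$, including at the junction, and the smallest is $o(t/\sqrt H)$. Fix $\varepsilon>0$ and choose $j$ with $x_j=(1+\varepsilon+o(1))t/\sqrt H$. Every action in $A_j$ leads into $A_{j-1}$, where $\gamma V>t$ for large $H$. Thus $F(t)\ge\mu(A_j)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

Finally, we bound the average and the maximum of the critic.

**Theorem 4.** *Every safe data process satisfies the following.*

1. *$\mathbb E_\mu Q\le\frac12\ln H+\frac32$, and the coefficient $\frac12$ is optimal.*
2. *If there are $S<\infty$ states, then $Q\le S+1$ on the data. Two deterministic policies can make its maximum approach $S/2$ for every even $S\ge4$.*

*Proof.* For 1), note that $\mathbb E_\mu Q=\mathbb E_\mu V=\int_0^\infty G$. By (3), the integral up to $\sqrt H$ is at most $1+\frac12\ln H$. Lemma 1 with $\sigma=\frac12$ bounds the rest:
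$$\int_{\sqrt H}^\infty G(b)\,db\le\frac{H\,G(\sqrt H-\frac12)}{8(\sqrt H-\frac12)}\le\frac{H}{8(\sqrt H-\frac12)^2}\le\frac12 .$$
The ladder in Theorem 3 does not depend on $t$ once $t\ge\ln^2H$. It has $F(t)\ge(1-o(1))/t$ uniformly for $\ln^2H\le t\le\sqrt H/\ln H$. Integrating gives $\mathbb E_\mu Q\ge(\frac12-o(1))\ln H$.

For 2), sort the values of $V$ on visited states together with $0$. Suppose that two consecutive values $u<u'$ differ by more than $1$. Choose $u<b<b+L<u'$ with $L>1$. Then $G(b)=G(b+L)>0$, contradicting (4). Hence $V\le S$ and $Q\le S+1$. The deterministic ladder has $S=2n+2$ states, and (6) tends to $n+1$ as $\gamma\to1$. ∎

The naïve method discussed by Xu et al. imposes two constraints: the dataset average of the cost critic is at most $l$, and the policy is close to $\pi_\beta$. They observe that the two are compatible on data from their safe policy. Part 1 shows that with two safe policies, $\pi_\beta$ itself can violate the first by a factor $(\frac12+o(1))\ln H$.

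**Summary.** Mixing safe policies preserves expected cost from the start, but can inflate the clone's cost-to-go on the scale $l\sqrt H$. The naïve $1/t$ bound is asymptotically exact for $1\ll t\ll\sqrt H$, and a Gaussian tail replaces it beyond that scale. Two stationary policies already attain the asymptotic constants in Theorems 1–3.

## 6 Conclusions and Future Work

We determined how badly the behavior policy of entirely safe data can fail CPQ's safety test, measured by episodes, transitions, average value and variance of realized cost. A large cost critic on in-distribution actions therefore need not indicate estimation error or an unsafe demonstrator.

The results concern $\pi_\beta$ with unlimited data, and we report no experiments. They do not show that CPQ's final policy is unsafe, since optimization can move away from $\pi_\beta$. On a ladder, for instance, $\pi_1$ remains available. One direction for future work is to find the exact worst case when $t$ is bounded or proportional to $H$. Another is to extend Lemma 1 to policies within a given divergence of $\pi_\beta$.
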